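# Modeling Populations of Cells on Tree-Like Stochastic Pathways using Small Latent Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—How large must a tree-shaped model be to describe the joint law of the $N$ species of a pathway within total variation $\varepsilon$? We study this question for continuous-time stochastic pathways whose interactions form a tree of bounded degree. Species have boundedly many levels and start independent, and rates are bounded and constant in time. Let $L=\log(N/\varepsilon)$.

For any fixed time, we construct a latent tree distribution with $\exp(O(L\log\log L/\log^2L))$ hidden states per node, or $\exp(O(\sqrt L))$ states if the pathway is a path. The construction is deterministic and takes $N^{1+o(1)}\varepsilon^{-o(1)}$ arithmetic operations. It remains polynomial up to times of order $L$.

We then prove that, at fixed time and for large $L\le N$, both exponents are optimal in the worst case up to constant factors, even if the model may use any tree. Finally, hidden variables are essential. On some binary pathways of this class, every cluster tree with error at most $1/8$ has a cluster of $N^{\Omega(1/\log\log N)}$ variables.

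**Index Terms**—Stochastic pathways, population of cells, latent trees, tensor networks, lower bounds.

## 1 Introduction

Cells that run the same pathway do not stay in the same state, so a population is described by the joint law of all its species. This law is too large to store. Pichené, Palaniappan, Fabre and Genest [1] replace it by a Chow-Liu tree [2], which they propagate through time in the manner of [3], [4]. In their experiments, trees are far more accurate than products. Their error bound, however, depends on a one-step projection error that more computation does not reduce. For higher accuracy they propose trees of larger clusters. A basic question remains: how large must a tree-shaped model be to reach a *prescribed* accuracy, and can it be computed?

We answer this question in the setting where trees should be at their best: a continuous-time pathway whose interactions themselves form a tree. Degrees, rates and numbers of levels are bounded, and rates do not vary with time. Pathways with feedback loops reduce to this case when their treewidth and degree are bounded.

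Our first result is an inference algorithm (Theorem 1). It attaches a hidden variable to each species and returns a probability distribution within total variation $\varepsilon$ of the *whole* joint law at time $t$. Let $L=\log(N/\varepsilon)$. The cost is $N^{1+o(1)}\varepsilon^{-o(1)}$ when $t=o(L)$, and polynomial when $t=O(L)$. By comparison, plain simulation needs about $\varepsilon^{-2}$ runs to estimate a single probability near $1/2$.

Our second result is a matching lower bound, valid for every choice of tree (Theorem 2). Take $t$ fixed, a sufficiently large constant number of levels, and $L$ large with $L\le N$. The worst-case number $r$ of hidden states per node then satisfies

$$
\log r=\Theta\big(\sqrt L\big)\ \text{ on paths},\qquad
\log r=\Theta\!\left(\frac{L\log\log L}{\log^2L}\right)\ \text{ on branching trees}. \tag{1}
$$

These rates reflect two ways in which information crosses an edge: through the outcomes of reactions, and through their timing.

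Our third result shows that larger clusters cannot replace hidden variables (Theorem 3). Even at constant accuracy, they can require tables with $2^{N^{\Omega(1/\log\log N)}}$ entries.

Low-rank formats are widely used to solve master equations numerically [5], [6], [7], and to compress messages over trajectories [8]. Rank bounds have been proved for certain stationary laws [9]. The closest general bounds come from quantum physics. Cluster expansions give polynomial rank for thermal states at fixed temperature [10], [11]. On a chain, Kuwahara, Alhambra and Anshu [12] obtain rank $\exp(\tilde O(t+\sqrt{tL}))$ for time evolution, with complex entries and additional logarithmic factors in the exponent. To our knowledge, neither a subpolynomial bound on branching trees nor either of the exact orders in (1) was known.

Our construction borrows three ideas. Short-time dynamics splits into small connected pieces, as in [10], [11]. A cut can be moved to a place where few interactions cross it, as in Arad, Kitaev, Landau and Vazirani [13]. Orderings on a tree can be counted by passing relative positions, as in Atkinson [14]. We combine them with a choice of cuts across many scales, in an exact factorization with nonnegative terms.

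Section 2 defines the models. Section 3 factorizes a short time slice, and Section 4 derives the algorithm. Sections 5 and 6 prove the lower bounds.

## 2 Representing the Law of a Pathway

**Notation.** Variables $X_i$, $i\in I$, take values in a finite set $V$, with $N=|I|\ge2$ and $q=|V|$. We write $x_U=(x_i,\ i\in U)$ and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural unless a base is shown. For $z\ge16$, let

$$
w(z)=\frac{z\log\log z}{\log^2z},\qquad w_{\rm path}(z)=\sqrt z .
$$

Both functions increase, and both decrease after division by $z$. Hence each satisfies

$$
w(z)\le(1+z/y)\,w(y)\qquad (y,z\ge16). \tag{2}
$$

### 2.1 Tree-Like Pathways

A *pathway* consists of:

- a rooted tree $G=(I,E)$ of maximum degree at most $\Delta$, where $\Delta\ge2$;
- a stochastic matrix $K_e$ on $V^2$ for each edge $e$;
- an initial law $P^0$ that is Markov on $G$, for instance a product law.

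Each edge has an independent Poisson clock of rate 1. When the clock of $e$ rings, its two endpoints are updated by $K_e$. We write $P^t$ for the law at time $t$.

This covers any system of reactions that each involve one variable or two adjacent ones. Assign each reaction to an edge, and choose the time unit so that the total rate on each edge is at most 1. Then take $K_e$ to be the identity plus the generator of the reactions assigned to $e$.

Loops are handled by grouping species. Join two species when they occur in a common reaction. A graph of treewidth $k\ge1$ and maximum degree $d\ge1$ has a partition into parts of size $O(kd)$ whose quotient graph is a forest [15]. Every reaction then lies in one part or two adjacent parts. Given such a partition, we treat each part as one variable and connect the forest by *inert* edges, for which $K_e$ is the identity.

### 2.2 Cluster Trees and Latent Trees

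A *cluster tree distribution* is a product of nonnegative functions of the maximal cliques, or *clusters*, of a triangulated graph on $I$. This is the class of [1, Appendix 1]. Chow-Liu trees have clusters of size two.

A *latent tree with $r$ states* is a family of hidden variables, Markov on some tree and with at most $r$ values each, such that every $X_i$ is a function of one of them. Message passing gives samples, likelihoods and posterior marginals in $O(r^2)$ operations per edge.

Our lower bound applies to a wider class. Let $Q$ be a real function on $V^I$, and consider a tree of maximum degree at most 3 whose leaves are the elements of $I$. Each of its edges splits $I$ in two, and so turns $Q$ into a matrix. The *tree rank* $\operatorname{trk}(Q)$ is the minimum, over such trees, of the largest rank of these matrices.

**Proposition 1.** The law of a latent tree with $r$ states has tree rank at most $r$. Fixing or summing out variables does not increase tree rank.

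*Proof:* Attach each $X_i$ as a leaf to its hidden variable. Split nodes of large degree into identical copies, and prune unused branches. The two sides of any edge are now independent given a variable with at most $r$ values. For the second claim, delete the corresponding leaves. Each matrix changes only by selecting or adding up rows or columns. □

## 3 Handling One Time Slice with Few States

We first represent exactly a time slice of length $h\le1/(16\Delta^2)$. In Sections 3 and 4, implicit constants depend only on $\Delta$ and $q$.

### 3.1 Bursts and Their Loads

Let $k_e$ be the number of rings of edge $e$ during the slice. A *burst* is a connected component of the graph $(I,\{e:k_e\ge1\})$, possibly a single vertex. Its *word* lists its edges in the order in which they ring.

Given the counts $k_e$, the words of different bursts are independent uniform arrangements. Multiplying by the Poisson probabilities of the counts, a prescribed family of bursts and words $\omega$ has probability

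$$
e^{-h(N-1)}\prod_{\omega}\frac{h^{|\omega|}}{|\omega|!}. \tag{3}
$$

Different bursts act on disjoint variables, so their relative order is irrelevant.

Let $\chi(k)$ be the sequence $(\mathbf 1[k\ge2^j])_{j\ge0}$. The *profile* of a set of edges is $\pi=\sum_e\chi(k_e)$. Thus $\pi_j$ counts the edges that ring at least $2^j$ times. The *load* of a profile is

$$
m(\pi)=\sum_{j\ge0}(j+1)2^j\pi_j .
$$

An edge with $k\ge1$ rings contributes between $k$ and $2k\log_2(2k)$ to the load. In particular, the load of a burst bounds the length of its word.

**Proposition 2.** The load $m$ of the burst containing a given vertex satisfies $\mathbb E\,e^{m/3}\le2$.

*Proof:* An edge with $k$ rings contributes a factor at most $(2k)^k$ to $e^{m/3}$. Moreover,

$$
\sum_{k\ge1}\frac{h^k}{k!}(2k)^k\le\sum_{k\ge1}(2eh)^k\le\frac1{2\Delta^2}.
$$

At most $\Delta^{2n}$ subtrees with $n$ edges contain the vertex, since each is traced by a walk of length $2n$. Therefore $\mathbb E\,e^{m/3}\le\sum_{n\ge0}2^{-n}$. □

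### 3.2 Choosing Where to Cut

To each profile $\pi$, of load $m$, we assign a threshold $\theta(\pi)=2^j$. If $m<16$, take $\theta=1$. Otherwise use one of two rules.

- *General rule.* Take the least integer $j\in[\frac14\log_2m,\frac12\log_2m]$ that minimizes $2^j\pi_j$ over this range.
- *Path rule*, available when $G$ is a path. Take the largest $2^j\le\sqrt m/\log_2m$.

**Proposition 3.** Let $m\ge16$, and let $U\subseteq I$ be connected, with $|U|\le\pi_j+1$ and with $b$ boundary edges. Under the general rule,

$$
|U|+b=O(m^{3/4}),\qquad b\theta=O(m/\log^2m).
$$

Under the path rule, $|U|=O(\sqrt m)$, $b\le2$ and $b\theta=O(\sqrt m/\log m)$.

*Proof:* The general rule has at least $\frac18\log_2m$ candidates $j$, and each has $j+1\ge\frac14\log_2m$. The definition of the load gives $\theta\pi_j\le32m/(\log_2m)^2$. We also have $m^{1/4}\le\theta\le m^{1/2}$, $\pi_j\le m/\theta$ and $b\le\Delta|U|$, which prove the first claim. Under the path rule, $\pi_j\le m/((j+1)2^j)=O(\sqrt m)$, and $U$ is an interval. □

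In a burst of profile $\pi$, call an edge *heavy* if $k_e\ge\theta(\pi)$, and *light* if $1\le k_e<\theta(\pi)$. Edges that do not ring are *idle*. A *region* is a connected component of the graph on $I$ formed by the heavy edges. Every region satisfies $|U|\le\pi_j+1$.

The hidden variables will describe what happens on light edges, while rings of heavy edges are summed out. No ring time is stored. A light edge stores only the positions of its rings among the rings of the same burst below it.

### 3.3 Records

A *label* for an edge $e$ is either "idle" or a tuple $(\pi,\psi_e,\sigma_e,\gamma_e)$, where:

- $\pi$ and $\psi_e$ are profiles, with $\psi_e\le\pi$ coordinatewise;
- $\sigma_e$ is a binary string with $k$ ones, $1\le k<\theta(\pi)$;
- $\gamma_e\in(V^4)^k$.

A run of the slice labels each light edge $e$ as follows. The profile of its burst is $\pi$. The profile of the part of the burst consisting of $e$ and the edges below it is $\psi_e$. The string $\sigma_e$ marks the occurrences of $e$ in the word of that part. The *transcript* $\gamma_e$ gives the values of both endpoints before and after each ring of $e$.

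A *record* $\rho$ consists of a connected set $U$, entry and exit values $x_U,y_U$, a profile $\pi$, and a label for each boundary edge. The boundary has at most one *upper* edge, leading toward the root, and its other edges are *lower*. With $\theta(\pi)=2^j$, we require that:

- $|U|\le\pi_j+1$;
- every non-idle label has first component $\pi$;
- the upper string has length at most $m(\pi)$, and the lower strings have total length at most $m(\pi)$.

The load of $\rho$ is $m(\pi)$. A run produces one record for each region. A family of records is *compatible* if their sets $U$ partition $I$ and neighboring records give the same label to the edge between them.

We now define the weight of a record. A *local word* for $\rho$ uses the following letters: the edges inside $U$; two letters $c,\bar c$ for each non-idle lower edge $c$; and the upper edge $e$, if it exists and is not idle. The letter $\bar c$ stands for an unspecified ring strictly below $c$. The word must satisfy four conditions.

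(a) Each edge inside $U$ occurs at least $\theta(\pi)$ times.

(b) For each $c$, keeping only $c,\bar c$ and reading them as $1,0$ gives $\sigma_c$.

(c) If $e$ is a letter, reading $e$ as 1 and every other letter as 0 gives $\sigma_e$.

(d) Add the profiles $\psi_c$ and the sequences $\chi(k_f)$, where $f$ ranges over the inner edges and the letter $e$, and $k_f$ counts the occurrences of $f$. The sum equals $\psi_e$ if $e$ is a letter, and $\pi$ otherwise.

Each occurrence of a letter is given a matrix on $V^U$. An inner edge $f$ has $K_f$, and $\bar c$ has the identity. The $i$-th occurrence of a boundary edge has a $0/1$ matrix, which requires the endpoint in $U$ to have the "before" value in the $i$-th transcript entry and sets it to the "after" value.

Let $K_\omega$ be the product of these matrices along a local word $\omega$. Define

$$
R(\rho)=\sum_\omega K_\omega(x_U,y_U)\cdot
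\begin{cases}
\prod_iK_e(\gamma_{e,i})&\text{if $e$ is a letter,}\\
h^{|\omega|}/|\omega|!&\text{otherwise,}
\end{cases} \tag{4}
$$

where $K_e(\gamma_{e,i})$ is the probability of the $i$-th transition of the transcript.

**Proposition 4.** A slice started from $x$ produces a given compatible family with entry values $x$ with probability $e^{-h(N-1)}\prod_\rho R(\rho)$.

*Proof:* We first match two sets: the families of bursts and words that yield the given regions, profiles and strings, and the choices of one local word for each record.

Start from the word of a burst and one of its regions $U$. Keep the letters that lie on the boundary of $U$, inside $U$, or below $U$. Replace every letter strictly below a lower edge $c$ by $\bar c$. The result satisfies (a)–(d).

Conversely, take one local word for each record. Join the records along non-idle edges and proceed from the leaves upward. Suppose the word of the part consisting of a lower edge $c$ and everything below it has been rebuilt. By (c), the occurrences of $c$ in it are marked by $\sigma_c$. By (b), it can be substituted, letter by letter, for the subsequence of $c,\bar c$ in the local word above. This yields one word for each group of joined records.

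By (d) and induction, $\psi_e$ and $\pi$ are the true profiles for this word. By (a) and the definition of a label, the inner edges are exactly the heavy ones. The sets $U$ are therefore the true regions, and the two constructions are inverse to each other.

Now fix the words. The probability of the prescribed transcripts and exit values is an entry of a product of matrices, one for each ring. A ring of a light edge contributes the number $K_e(\gamma_{e,i})$ times a tensor product of two $0/1$ matrices, one at each endpoint. No remaining matrix couples two regions, so the entry factorizes over regions.

Finally, multiply by (3). The local word of the top region of a burst has the same length as the word of the burst, so this region supplies the factor $h^{|\omega|}/|\omega|!$. Summing over local words gives (4). □

**Proposition 5.** At most $\exp(O(w(16+m)))$ records of load $m$ contain a given vertex. Under the path rule, the bound is $\exp(O(w_{\rm path}(16+m)))$. Under either rule, these records and their weights can be computed in $\exp(O(w(16+m)))$ operations.

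*Proof:* For bounded $m$, everything is bounded, so let $m$ be large. There are $\exp(O(\log^2m))$ profiles of load at most $m$. For a given $\pi$, the set $U$ and its entry and exit values have $\exp(O(\pi_j+1))$ choices. The idle edges, partial profiles and string lengths have $\exp(O(b\log^2m))$ choices.

Let $\kappa\le m$ be the upper bound on $b\theta$ from Proposition 3. The concatenated strings have length at most $2m$ and at most $\kappa$ ones. Strings and transcripts together therefore have at most

$$
(2em/\kappa)^{\kappa}\,q^{4\kappa}
$$

choices. For $\kappa=\Theta(m/\log^2m)$, this is $\exp(O(m\log\log m/\log^2m))$. For $\kappa=\Theta(\sqrt m/\log m)$, it is $\exp(O(\sqrt m))$. By Proposition 3, the other factors obey the same bounds. This count also describes an enumeration.

We compute (4) by dynamic programming over prefixes of the local word. The state is the current element of $V^U$ and the number of occurrences of each letter so far, each at most $m$. These counts determine the current positions in all strings and transcripts. Conditions (b) and (c) can thus be checked letter by letter. The final lengths and conditions (a) and (d) are checked at the end. There are at most $q^{|U|}(m+1)^{|U|+2b}=\exp(O(m^{3/4}\log m))$ states. □

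## 4 Inference for Tree-Like Pathways

We now stack the slices. Each vertex keeps its own record from every slice, subject to a total budget on loads.

> **Algorithm 1: Latent Tree Inference**
>
> *Input:* a pathway, a time $t$ and an accuracy $\varepsilon$.
>
> 1. Set $S=\lceil16\Delta^2(1+t)\rceil$, $h=t/S$ and $B=3(S+\log(N/\varepsilon))$.
> 2. For each vertex $v$, list the sequences $H_v=(\rho_v^1,\dots,\rho_v^S)$ of records containing $v$ whose total load is at most $B$. Keep those in which the exit value of $v$ in each record is its entry value in the next.
> 3. Give $H_v$ the weight $\prod_sR(\rho_v^s)$, taken over the slices in which $v$ is the top vertex of its record.
> 4. For each edge $uv$ and slice $s$, require one of the following: $\rho_u^s=\rho_v^s$; or neither record contains the other endpoint, and both give $uv$ the same label.
> 5. Multiply by the factors of $P^0$, evaluated at the first entry values. Normalize by message passing on $G$.
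>
> *Output:* the resulting latent tree, where $X_v$ is the last exit value of $v$.

**Theorem 1.** For all $\Delta,q$ there is a constant $C$ such that the following holds. Take any pathway, $t>0$ and $0<\varepsilon\le1/2$. Put $\tau=1+t$ and $L=\log(N/\varepsilon)$. Algorithm 1 deterministically computes a latent tree on $G$ whose law $Q$ satisfies

$$
Q(x)\le\frac{P^t(x)}{1-\varepsilon}\ \text{ for all }x,\qquad d_{TV}(P^t,Q)\le\varepsilon .
$$

It has at most

$$
r=\exp\big(C\,\tau\,w(16+L/\tau)\big) \tag{5}
$$

states, and its construction takes at most $Nr$ arithmetic operations. If $G$ is a path, the path rule lowers the number of states to $\exp(C(\tau+\sqrt{\tau L}))$, within the same time bound.

*Proof:* *Accuracy.* Let $\Omega$ be the event that, for every vertex, the loads of its $S$ bursts sum to at most $B$. The clocks are independent across slices. Proposition 2 and a union bound give

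$$
\Pr(\Omega^c)\le N2^Se^{-B/3}\le\varepsilon .
$$

If $v$ holds a record with vertex set $U$, Step 4 and the connectedness of $U$ force all of $U$ to hold it. The assignments allowed in a slice are therefore exactly the compatible families. Step 3 counts the weight of each record once.

By Proposition 4 and the Markov property in time, the weight of an assignment $(H_v)$ is $e^{t(N-1)}$ times the probability that the pathway produces it. The listed assignments of positive weight are exactly those that can occur on $\Omega$. Hence $Q$ is the law of $X^t$ given $\Omega$, which proves both inequalities.

*Size.* Apply (2) with $y=16+L/\tau$. Whenever $\sum_sm_s\le B$,

$$
\sum_{s=1}^Sw(16+m_s)\le\Big(S+\frac{16S+B}{y}\Big)w(y)=O(\tau\,w(y)). \tag{6}
$$

Let $C_0$ be the constant of Proposition 5, and let $C_1=\sum_{m\ge0}e^{-w(16+m)}<\infty$. The number of sequences $H_v$ is at most

$$
\sum_{m_1+\dots+m_S\le B}e^{C_0\sum_sw(16+m_s)}\le C_1^S\,e^{(C_0+1)\,O(\tau w(y))}=e^{O(\tau w(y))}.
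$$

The same argument applies to $w_{\rm path}$, and $\tau\,w_{\rm path}(y)=O(\tau+\sqrt{\tau L})$.

*Time.* Inequality (2) also gives $w(16+B)=O(\tau w(y))$. By Proposition 5, all records and weights at one vertex cost $e^{O(\tau w(y))}$ operations. The other steps are polynomial in the number of states at each vertex or edge. It remains to enlarge $C$. □

The exponent in (5) is always $O(\tau+L)$, and it is $o(L)$ when $\tau=o(L)$. This gives the running times stated in the introduction.

The same model can be conditioned on measurements.

**Corollary 1.** Suppose that each variable is measured at some of the times $0,h,\dots,t$, through independent noisy channels with finitely many outputs. Given data $y$, the posterior of the latent tree is computed in $O(Nr^2)$ operations. As a law on the states at these times, its total variation distance from the true posterior is at most $\varepsilon/\Pr(y)$. On average over $y$, this distance is at most $\varepsilon$.

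*Proof:* The likelihood of the measurements of $v$ is a function of $H_v$, so message passing applies. It yields the true posterior further conditioned on $\Omega$. The distance is thus at most $\Pr(\Omega^c\mid y)$, where we count it as 1 if the conditioning is impossible. Both bounds follow from $\Pr(\Omega^c)\le\varepsilon$. □

In particular, at fixed $t$, conditioning on a given measurement outcome of probability at least $p$ costs only a factor $p^{-o(1)}$, where rejection sampling can pay $1/p$.

**Practical considerations.** All weights are nonnegative, so their computation involves no cancellation. The constants have not been optimized and are large. The result is asymptotic, and we report no experiments.

## 5 Pathways that Need Many Hidden States

**Theorem 2.** There is an absolute constant $q_0$ such that, for every $t>0$, there are $c,L_0>0$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that $L=\log(N/\varepsilon)$ satisfies $L_0\le L\le N$. Then some pathway with $N$ variables, $q_0$ values, $\Delta=3$ and a deterministic initial state satisfies

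$$
\log\operatorname{trk}(Q)\ge c\,\frac{L\log\log L}{\log^2L}
$$

for every distribution $Q$ with $d_{TV}(P^t,Q)\le\varepsilon$. For some such pathway on a path, the bound $\log\operatorname{trk}(Q)\ge c\sqrt L$ holds.

Together with Theorem 1 and Proposition 1, this proves (1). In the pathway we build, a messenger with bounded memory transmits a growing number of bits per trip, through the *duration* of the trip.

### 5.1 A Pathway that Signals by Timing

**Layout.** A center has $k$ *registers* on its left and $k$ on its right, where $k$ is a large power of two. A register is a *port* vertex followed by a path of bits, initially zero. Right registers have $\ell$ bits and left registers have $12\ell$ bits. Here $\ell=\lfloor\frac1{13}\log_2D\rfloor$, and $D$ depends on the layout. On each side one register is *current*. *Closing* it marks its port as skipped or used, and makes the next register current.

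- *Path layout*, $D=k$. The registers lie end to end, with ports facing the center. The current register is the first one that is not closed.
- *Branching layout*, $D=\log_2k$. The ports of each side are the leaves of a complete binary tree attached to the center. Each inner vertex points to one child, and following the pointers leads to the current port. Closing flips the pointers on the way back. By induction on the height, $k$ successive closings visit every port once.

Every port is within distance $d$ of the center, where $d=k(12\ell+1)$ in the first layout and $d=1+\log_2k$ in the second. In both, $d\ge D$.

**Walkers.** A *walker* is a marker at a vertex, with boundedly many internal states. Its state and the contents of its vertex designate an incident edge. In one *step*, it may read and write both endpoints of this edge, toss a fair coin, and cross the edge.

At most two walkers are present, and they may share a vertex. When an edge rings, each walker designating it steps with probability $1/2$, and these choices are mutually exclusive. Each walker thus steps at rate $1/2$. Since $K_e$ may depend on $e$, the walkers can recognize ports, directions and register ends. All these rules define matrices $K_e$ over an alphabet of absolute constant size $q_0$.

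A walker at a port can *increment* the register by walking to its end, propagating the carry, and walking back. An overflow leaves a permanent error mark.

**Program.** A walker called the *messenger* starts at the center and repeats the following round. It passes through the center between successive visits to ports.

1. Go to the current right port, and halt if all right registers are closed. Toss a coin. On tails, close the register as skipped and repeat this step. On heads, release a second walker, the *timer*. The timer increments this register repeatedly, using exactly $2\ell$ steps each time.
2. Go to the current left port, and halt with an error if none remains. Toss a coin. On tails, close the register as skipped and repeat this step.
3. Toss coins until tails appears, incrementing the left register after each head. Close it as used.
4. Return to the current right port. If the timer is at the port at the moment of arrival, remove it and close the register as used. Otherwise halt with an error.

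The random skips will let us defeat every choice of tree.

### 5.2 The Rank of Its Law

**Proposition 6.** Fix $t>0$. For large $k$, there is $\delta=\exp(-O_t(kd\log(kd)))$ such that every real function $Q$ with $\|Q-P^t\|_1<\delta$ satisfies $\log\operatorname{trk}(Q)=\Omega(k\log D)$.

*Proof:* *Choosing a cut.* Take a tree attaining $\operatorname{trk}(Q)$. Since its degree is at most 3, some edge has at least one third of the left bits on each side. Let $I_2$ be a side containing at least half of the right bits, and let $I_1$ be the other side.

By averaging, at least $J=\lceil k/5\rceil$ left registers have at least one sixth of their bits in $I_1$. Similarly, at least $J$ right registers have at least one sixth of their bits in $I_2$. Select $J$ such registers on each side.

Consider the runs that halt without error after using exactly the selected registers. Let $a_i$ and $b_i$ be the final contents of the $i$-th selected left and right registers. Apart from these contents, all such runs end in the same configuration.

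Restrict $a_i$ to values whose bits outside $I_1$ are zero. This leaves at least $2^{2\ell}=4^\ell$ values. Restrict $b_i$ to $\mu=2^{\lceil\ell/6\rceil}$ values whose bits outside $I_2$ are zero. The final configurations now index a submatrix across the cut, with rows $a=(a_i)$ and columns $b=(b_i)$.

*Computing the entries.* All these runs have at most $n_*=O(kd)$ steps. Indeed, there are $O(k)$ trips of length $O(d)$, and the increments of one register take $O(\ell\,2^{12\ell})=O(d)$ steps.

The selection and $a$ determine all coin tosses. In round $i$, let $p_i(a_i)$ be the number of messenger steps after the release of the timer, up to and including its removal. This number increases strictly with $a_i$. The timer must make exactly $2\ell b_i$ steps before the last of them. The number of interleavings is

$$
Z_i(a_i,b_i)=\binom{p_i(a_i)-1+2\ell b_i}{2\ell b_i},
$$

and each has probability $2^{-p_i(a_i)-2\ell b_i}$.

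Put $n_1(a)=\sum_ip_i(a_i)$ and $n_2(b)=2\ell\sum_ib_i$. The total step rate is 1 while the timer exists, and $1/2$ otherwise. The number of steps without a timer is the same for all $a,b$. The probability that a given run ends by time $t$ is therefore a function $F$ of $n_1+n_2$ alone. We obtain

$$
P^t(a,b)=\alpha(a)\,\beta(b)\,F\big(n_1(a)+n_2(b)\big)\prod_{i=1}^JZ_i(a_i,b_i), \tag{7}
$$

where $\alpha,\beta$ collect the powers of two. We have $\alpha\beta\ge4^{-n_*}$ and $F\ge e^{-t/2}(t/2)^{n_*}/n_*!$.

*An invertible submatrix.* The columns of $Z_i$ are polynomials in $p_i(a_i)$ of distinct degrees $2\ell b_i<4^\ell$. They are evaluated at $4^\ell$ or more distinct points, so they are linearly independent. Keep $\mu$ rows that make $Z_i$ invertible.

Its entries are integers at most $n_*^{4^\ell}$, and its determinant is a nonzero integer. By Cramer's rule, the entries of $Z_i^{-1}$ have absolute value at most $\mu!\,n_*^{\mu4^\ell}$. Since $\mu4^\ell\le8^\ell\le d$, the inverse of $Z=\bigotimes_iZ_i$ has entries of absolute value at most $\exp(O(kd\log(kd)))$.

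*Perturbation.* Divide the corresponding submatrix of $Q$ entrywise by $\alpha\beta F$, and call the result $Z'$. The matrix $1/F(n_1(a)+n_2(b))$ has at most $n_*+1$ distinct rows. Rank is submultiplicative under entrywise products, so

$$
\operatorname{rank}Z'\le(n_*+1)\operatorname{trk}(Q).
$$

By (7), the entries of $Z'-Z$ have absolute value at most $\delta\exp(O_t(kd\log(kd)))$. The dimension is $\mu^J\le d^k$. For a suitable $\delta$ of the stated form, every row of $Z^{-1}(Z'-Z)$ thus has $\ell^1$ norm below 1. Then $Z'$ is invertible, and

$$
\operatorname{trk}(Q)\ge\frac{\mu^J}{n_*+1}=\exp(\Omega(k\log D)).\qquad\square
$$

### 5.3 Accumulating the Error

*Proof of Theorem 2:* Choose $k$ as large as possible subject to the bound of Proposition 6 giving $\delta\ge e^{-L/4}$.

- In the branching layout, $kd\log(kd)=\Theta(k\log^2k)$. Thus $k=\Theta_t(L/\log^2L)$, and $k\log D=\Theta_t(L\log\log L/\log^2L)$.
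- In the path layout, $kd\log(kd)=\Theta(k^2\log^2k)$. Thus $k=\Theta_t(\sqrt L/\log L)$, and $k\log D=\Theta_t(\sqrt L)$.

In both cases the construction has $O(k\ell)$ variables, which is at most $L$ once $L_0$ is large. Take $\nu=\lfloor N/L\rfloor\ge N/(2L)$ independent copies. Link them at leaves by inert edges, and pad to $N$ variables with constant ones. Summing out the padding increases neither distance nor tree rank, so we ignore it.

Suppose that a distribution $Q$ has tree rank below the bound of Proposition 6. By Proposition 1, so does the conditional law of each copy given any values of the earlier copies. That conditional law is therefore at total variation distance at least $\delta/2$ from the true law of one copy.

Write $\mathcal A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. We use the standard inequalities $1-d_{TV}\le\mathcal A\le\sqrt{1-d_{TV}^2}$. Summing over the copies from last to first gives

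$$
\mathcal A(P^t,Q)\le(1-\delta^2/8)^\nu .
$$

For large $L$, we have $\nu\delta^2/8\ge\varepsilon e^{L/2}/(16L)\ge3\varepsilon$. Hence $d_{TV}(P^t,Q)\ge1-e^{-3\varepsilon}>\varepsilon$. □

## 6 Can Larger Clusters Replace Hidden Variables?

Correlations due to conservation of mass are one motivation for the clusters of [1]. We now show that conservation can force very large clusters, even in a simple transport pathway.

**Theorem 3.** For every $t>0$ there is $c>0$ such that, for all large $N$, some pathway with $N$ binary variables, $\Delta=3$ and a deterministic initial state has the following property. Every cluster tree distribution $Q$ with $d_{TV}(P^t,Q)\le1/8$ has a cluster of at least $N^{c/\log\log N}$ variables.

*Proof:* Join the roots of two complete binary trees of height $g$, each with $n=2^g$ leaves. The leaves of the first are *sources*, and those of the second are *sinks*. A vertex holds zero or one molecule, and initially only the sources are occupied. Molecules move toward the sinks, onto empty vertices. A move out of a source has rate $1/n$, and every other move has rate 1.

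The initial configuration has probability $e^{-t}$ at time $t$. Consider the configuration in which one molecule has moved from a given source $u$ to a given sink $v$, and nothing else has changed. It is reached by $2g+1$ moves, through states whose total exit rate is at most 3. Both configurations thus have probability at least

$$
p=\min\Big\{e^{-t},\ \frac{e^{-3t}\,t^{2g+1}}{n\,(2g+1)!}\Big\}=\exp(-O_t(g\log g)).
$$

Take $\nu=\lfloor N/(4n)\rfloor$ independent copies, linked and padded as in Section 5.3. We can choose $g=\Theta_t(\log N/\log\log N)$ so that $\nu p\ge16$. Write $P=P^t$. It suffices to derive a contradiction from the assumption that all clusters of $Q$ have at most $n$ variables.

Every induced subgraph of a triangulated graph has a vertex whose neighbors form a clique. Here such a vertex has degree below $n$. Applying this to the sources and sinks of copy $j$, we find a source $u_j$ and a sink $v_j$ that share no cluster.

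Let $z$ be a configuration of all variables outside copy $j$, with $P(z)>0$. Complete it to a configuration $x^{ab}_{j,z}$ by giving $(u_j,v_j)$ the values $(a,b)$ and the rest of the copy its initial values. No factor of $Q$ contains both $u_j$ and $v_j$, so

$$
Q(x^{00}_{j,z})\,Q(x^{11}_{j,z})=Q(x^{10}_{j,z})\,Q(x^{01}_{j,z}).
$$

In $x^{00}_{j,z}$ and $x^{11}_{j,z}$, copy $j$ is the only one with a wrong number of molecules. These configurations are therefore all distinct, and

$$
1\ge\sum_{j,z}\big(Q(x^{00}_{j,z})+Q(x^{11}_{j,z})\big)\ge2\sum_{j,z}\sqrt{Q(x^{10}_{j,z})\,Q(x^{01}_{j,z})}. \tag{8}
$$

Call $x$ *good* if $Q(x)\ge P(x)/2$. Since $d_{TV}(P,Q)\le1/8$, the other configurations have $P$-probability at most $1/4$.

Draw $j$ uniformly, and draw $z$ from $P$. The density of $x^{01}_{j,z}$ with respect to $P$ is an average of $\nu$ independent variables, each of mean 1 and variance at most $1/p$. Its law is thus within total variation $1/(2\sqrt{\nu p})\le1/8$ of $P$. The same holds for $x^{10}_{j,z}$. Both configurations are therefore good with probability at least $1-2\cdot\frac38=\frac14$.

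When both are good, the square root in (8) is at least $pP(z)/2$. The right side of (8) is then at least $\nu p/4\ge4$, a contradiction. □

On this pathway, the full table of some cluster has at least $2^{N^{c/\log\log N}}$ entries, however the clusters are chosen. Algorithm 1 reaches the same accuracy with $N^{1+o(1)}$ parameters in total.

## 7 Conclusion and Perspectives

At any fixed time, a population governed by a tree-like stochastic pathway with bounded degree, rates and levels has a latent tree model of almost linear size. The model can be computed deterministically, at a cost that grows more slowly than any power of $1/\varepsilon$. Equation (1) gives the exact worst-case order of the logarithm of its number of states. Clusters of observed variables can be almost exponentially less compact.

Several questions remain. The bound (5) grows exponentially with $t$, and we have proved it optimal only for fixed $t$. The construction relies on Poisson clocks with constant rates, so it does not cover the ODE models or the time-varying synchronous networks of [1]. It would also be useful to know whether the numerical low-rank methods of [5], [6], [7] attain the ranks shown here to suffice.
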